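\documentclass{article}
\usepackage{amsmath,amssymb,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Reach}{\mathcal{R}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{definition}[lemma]{Definition}

\newenvironment{proof}{{\it Proof.}~~}{\hfill$\square$}

\begin{document}

\title{Flocking Created by Communication Failure:\\ a Square-Root Law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how much communication failures can help a Cucker--Smale system to flock. We consider $N$ agents in $\R^d$, with scaling $1/N$ and a fixed positive, non-increasing, Lipschitz and integrable interaction function. We study the supremum of the initial velocity diameter over flocking solutions, the initial positions being free. Without failures, and under arbitrary symmetric failures, we prove that it is bounded independently of $N$ and $d$. When links may fail in one direction only, it is of exact order $\sqrt N$. The upper bound holds for all failures. The lower bound is realized by on/off failures that end in finite time and satisfy the Integral Scrambling Coefficient condition for all admissible parameters. They also satisfy Persistent Excitation, but with a window that depends on $N$.
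\end{abstract}

Alignment models describe groups in which each agent steers its velocity towards those of the agents that it hears. The reference example is due to Cucker and Smale \cite{CS}. With unreliable links, it reads
\begin{equation}\label{e-CS}
\dot x_i=v_i,\qquad
\dot v_i=\frac1N\sum_{j=1}^N M_{ij}(t)\,\phi(|x_i-x_j|)\,(v_j-v_i),
\end{equation}
for $i\in\{1,\ldots,N\}$ and $N\geq2$. Here $x_i,v_i\in\R^d$, and $\phi$ is the interaction function. The weight $M_{ij}(t)\in[0,1]$ is the quality of the link through which $i$ hears $j$. There are \emph{no failures} if $M_{ij}\equiv1$, and failures are \emph{symmetric} if $M_{ij}=M_{ji}$. We set
$$\D_X(t):=\max_{i,j}|x_i(t)-x_j(t)|,\qquad \D_V(t):=\max_{i,j}|v_i(t)-v_j(t)|.$$
A solution \emph{flocks} if $\D_X$ is bounded and the velocities have a common limit.

Failures are usually limited by one of the two conditions below, which we take in the form used in \cite{ABR}.

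\begin{definition}
Let $0<\mu\leq T$. A weight $M$ is persistent if $\int_t^{t+T}M\geq\mu$ for all $t\geq0$. Persistent Excitation (PE) holds if all the $M_{ij}$ are persistent. The Integral Scrambling Coefficient condition (ISC) holds if for all $i,j$ there is $k$ such that $M_{ik}$ and $M_{jk}$ are persistent.
\end{definition}

Ancona, Bentaibi and Rossi \cite{ABR} show that, for a decreasing and non-integrable $\phi$, either condition gives flocking from every initial datum. Other sufficient conditions for consensus or flocking under failures are in \cite{BF,BCGR,ABR2,CCP1,CCP2}. For integrable $\phi$, the outcome depends on the datum. With no failures, the argument of Ha and Liu \cite{HL,MT} gives flocking when
\begin{equation}\label{e-HL}
\D_V(0)<\int_{\D_X(0)}^{+\infty}\phi(r)\,dr .
\end{equation}
The condition obtained in \cite{ABR} under PE or ISC is more restrictive than \eqref{e-HL}.

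These results treat failures as a loss to be contained. We ask the opposite question: \emph{how large can the initial velocity diameter of a flocking solution be, and do failures make it larger?} We work under the following hypotheses.
\begin{description}
\item[(H1)] The function $\phi:[0,+\infty)\to(0,+\infty)$ is Lipschitz and non-increasing.
\item[(H2)] The weights $M_{ij}:[0,+\infty)\to[0,1]$ are measurable.
\item[(H3)] The integral $I:=\int_0^{+\infty}\phi(r)\,dr$ is finite.
\end{description}
They imply $r\phi(r)\to0$ at infinity, so that $J:=\max_{r\geq0}r\phi(r)$ exists, and $0<J\leq I$.

The first main result limits what any pattern of failures can achieve.

\begin{theorem}\label{t-upper}
Assume (H1)-(H2)-(H3), and let $(x,v)$ solve \eqref{e-CS}.
\begin{itemize}
\item[(i)] For all $i$ and $t\geq 0$, one has $|v_i(t)-v_i(0)|\leq48\,I\sqrt N$. In particular, flocking requires $\D_V(0)\leq96\,I\sqrt N$.
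\item[(ii)] If failures are symmetric, then $\D_V(t)\geq\D_V(0)-176\,I$ for all $t\geq 0$. In particular, flocking requires $\D_V(0)\leq176\,I$.
\end{itemize}
\end{theorem}

Neither estimate involves the dimension or the initial positions. The second main result shows that one-way failures do reach the order $\sqrt N$.

\begin{theorem}\label{t-lower}
Assume (H1)-(H3), and let $N\geq24$, $d\geq1$. There exist a time $t_*$, measurable weights $M_{ij}$ with values in $\{0,1\}$, and a nonempty open set of initial data, such that:
\begin{itemize}
\item[(i)] $M_{ik}\equiv1$ for all $i$ and all $k\in\{N-2,N-1,N\}$, and $M_{ij}(t)=1$ for all $i,j$ and all $t\geq t_*$;
\item[(ii)] each datum in the set satisfies $\D_V(0)>J\sqrt N/50$, and the corresponding solution of \eqref{e-CS} flocks.
\end{itemize}
By (i), ISC holds for all $0<\mu\leq T$, and PE holds whenever $T-\mu\geq t_*$.
\end{theorem}

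For large $N$, Theorem \ref{t-upper}(ii) shows that none of these data flocks when all links work. Flocking is thus caused by the failures. The initial positions are specially arranged, and $t_*$ depends on $N$ and $\phi$.

The two theorems answer our question up to constants, which we have not optimized.

\begin{corollary}\label{c-main}
Assume (H1)-(H2)-(H3), $N\geq24$ and $0<\mu\leq T$. Let $C_{\rm none}$, $C_{\rm sym}$, $C_{\rm ISC}$, $C_{\rm all}$ be the suprema of $\D_V(0)$ over flocking solutions with, respectively, no failures, symmetric failures, ISC with parameters $\mu,T$, and arbitrary weights. Then
$$I\leq C_{\rm none}\leq C_{\rm sym}\leq176\,I,\qquad
\frac{J}{50}\sqrt N\leq C_{\rm ISC}\leq C_{\rm all}\leq96\,I\sqrt N .$$
\end{corollary}

The closest earlier results concern the system with no failures. On the line, conserved quantities determine its final clusters \cite{HKPZ}, and they give $C_{\rm none}\leq4I$. In $\R^d$, the absence of flocking has been proved below a critical coupling strength that depends on the datum \cite{HKZ}, and through second moments \cite{YGCF}. For $d\geq2$, we know of no earlier bound on $\D_V(0)$ that is uniform in $N$ and in the positions, even with no failures.

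That deleting links can favour synchronization is known for oscillator networks, as a form of the Braess paradox; see the survey \cite{MoTi}. For integrable $\phi$, flocking can also be enforced from any datum by external forces \cite{CFPT}. Theorem \ref{t-upper}(i) shows that control of the links alone cannot do this.

Section \ref{s-models} recalls two facts about the classical model, and some general properties of \eqref{e-CS}. Section \ref{s-R} develops the one-dimensional tools. The main results are proved in Section \ref{s-proofs}, and Section \ref{s-conclusions} lists the questions that remain open.

\section{Models of alignment}\label{s-models}

We need two facts about the system with no failures. The first is the criterion \eqref{e-HL}, whose short proof we recall from \cite{HL,MT}.

\begin{lemma}\label{l-HL}
If all weights equal $1$ for $t\geq t_*$ and $\D_V(t_*)<\int_{\D_X(t_*)}^{+\infty}\phi$, then the solution flocks.
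\end{lemma}
\begin{proof}
For a.e. $t\geq t_*$ one has $|\dot\D_X|\leq\D_V$ and $\dot\D_V\leq-\phi(\D_X)\D_V$. Hence $\D_V+\int_0^{\D_X}\phi$ is non-increasing, and it starts strictly below $I$. So $\D_X$ is bounded, and $\D_V$ and the accelerations decay exponentially.
\end{proof}

The second fact is that, for $d=1$ and $M_{ij}\equiv1$, the quantities
\begin{equation}\label{e-natural}
v_i+\frac1N\sum_{j=1}^N\int_{-\infty}^{x_i-x_j}\phi(|r|)\,dr
\end{equation}
are constant in time, see \cite{HKPZ}. No velocity can then change by more than $2I$. This conservation law is lost under failures, and it has no direct analogue for $d\geq2$. We will replace it by monotone quantities, built from expressions similar to \eqref{e-natural} and maximized over sets of agents.

\subsection{General properties}

Solutions are understood in the Carath\'eodory sense. Velocities stay in the convex hull of the initial ones, so solutions are global. For fixed weights, they are unique and depend continuously on the initial datum, uniformly on bounded time intervals. The system is invariant under translations and under passage to a frame in uniform motion.

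Maxima and minima are differentiated by the following standard rule.

\begin{lemma}\label{l-max}
Let $f$ be the maximum, or the minimum, of finitely many locally Lipschitz functions $f_k$ of time. For a.e. $t$, one has $\dot f(t)=\dot f_k(t)$ for every $k$ such that $f_k(t)=f(t)$.
\end{lemma}
\begin{proof}
Take $t>0$ at which all these functions are differentiable. The function $f-f_k$ has constant sign and vanishes at $t$.
\end{proof}

\section{Dynamics on the real line}\label{s-R}

In this section $d=1$. We first prove an inequality needed for Theorem \ref{t-upper}, then describe the manoeuvre behind Theorem \ref{t-lower}.

\subsection{A majorant of the interaction function}

For $y\in\R$, define
\begin{equation}\label{e-psi}
\psi(y):=\frac2N\int_0^1s\,\phi(s|y|)\,ds,\qquad
\Psi(y):=\int_{-\infty}^y\psi,\qquad b:=\frac{4I}N .
\end{equation}
Given points $x_1,\ldots,x_N\in\R$, we write $\psi_{ij}:=\psi(x_i-x_j)$ and $\Psi_{ij}:=\Psi(x_i-x_j)$.

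\begin{lemma}\label{l-three}
The function $\psi$ is even, continuous and non-increasing in $|y|$. Moreover, $\psi(y)\geq\phi(|y|)/N$ and $0\leq\Psi\leq b$. For all indices $i,j,h$,
\begin{equation}\label{e-three}
\psi_{ij}\,|\Psi_{ih}-\Psi_{jh}|\leq b\,\min\{\psi_{ij},\,4\psi_{ih},\,4\psi_{jh}\}.
\end{equation}
\end{lemma}
\begin{proof}
The properties of $\psi$ follow from (H1). Fubini's theorem gives $\int_0^{+\infty}\psi=2I/N=b/2$. Hence $0\leq\Psi\leq b$ and, by monotonicity, $|y|\psi(y)\leq b/2$. Since $y^2\psi(y)=\frac2N\int_0^{|y|}s\phi(s)\,ds$ is non-decreasing in $|y|$, we also have $\psi(y/2)\leq4\psi(y)$.

The first bound in \eqref{e-three} is now clear, and the third follows from the second by exchanging $i$ and $j$. For the second, put $y=x_i-x_h$ and $z=x_j-x_h$. If $|y-z|\geq|y|/2$, then $\psi(y-z)\leq4\psi(y)$, while $|\Psi(y)-\Psi(z)|\leq b$. Otherwise, all points between $y$ and $z$ have modulus at least $|y|/2$. Then
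$$\psi(y-z)\,|\Psi(y)-\Psi(z)|\leq\psi(y-z)\,|y-z|\cdot4\psi(y)\leq2b\,\psi(y).$$
\end{proof}

\subsection{Slowing down a train}\label{s-train}

The idea of the construction is as follows. A single slow agent changes the velocity of an agent that passes it by $O(1/N)$. Let it instead be passed by a row of $n$ groups, each with about $N/n$ agents. Each group first copies the velocity of the previous one, and only then listens to the slow agent. The small changes then add up to order $n/N$. Copying keeps pace with the slow agent if the relative speed is $O(1/n)$, and the gain cannot exceed this speed. For $n$ of order $\sqrt N$, one slow agent is therefore worth $N^{-1/2}$.

To repeat this manoeuvre, we need to concatenate motions that take infinite time. Fix initial velocities $\bar v_1,\ldots,\bar v_N$. The \emph{$k$-subsystem} is \eqref{e-CS} restricted to $i,j\leq k$, with the factor $1/N$ unchanged. Consider its solutions with initial velocities $\bar v_1,\ldots,\bar v_k$, arbitrary initial positions and arbitrary weights. Let $\Reach_k\subset\R^{2k}$ be the closure of the set of states that they visit.

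\begin{lemma}\label{l-reach}
The set $\Reach_k$ is invariant under common translations of the positions. Moreover:
\begin{itemize}
\item[(a)] A solution of the $k$-subsystem that starts in $\Reach_k$ stays in $\Reach_k$. If its velocities and relative positions converge, then the states with these limiting velocities and relative positions belong to $\Reach_k$.
\item[(b)] Let $k<N$. Adding to a state of $\Reach_k$ an agent with velocity $\bar v_{k+1}$ and any position $y$ gives a state of $\Reach_{k+1}$.
\end{itemize}
\end{lemma}
\begin{proof}
Translation invariance is clear. For (a), approximate the starting state by visited states. Continue the corresponding solutions with the weights of the given solution, shifted in time. Continuous dependence gives the first claim. The second follows because $\Reach_k$ is closed and translation invariant.

For (b), it is enough to consider a state visited at some time $t$. Cut all links to and from agent $k+1$, and start it at $y-t\bar v_{k+1}$.
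\end{proof}

Choose $R>0$ with $R\phi(R)=J$, and set
\begin{equation}\label{e-units}
\kappa:=\frac{\phi(R)}N,\qquad \ell:=\frac R7,\qquad \alpha:=\kappa\ell=\frac J{7N}.
\end{equation}
A \emph{group} is a nonempty set of agents with the same position and velocity. We say that a group $G$ \emph{follows} a group $G'$ \emph{at rate} $\rho(t)$ if their velocities satisfy $\dot v_G=\rho\,(v_{G'}-v_G)$. This motion is produced by the weights
$$M_{ij}=\frac{N\rho}{|G'|\,\phi(|x_i-x_j|)}\qquad(i\in G,\ j\in G'),$$
all other weights $M_{ij}$ with $i\in G$ being zero. They lie in $[0,1]$ provided that
\begin{equation}\label{e-admissible}
|x_G-x_{G'}|\leq7\ell\qquad\mbox{and}\qquad0\leq\rho\leq|G'|\,\kappa .
\end{equation}

Fix an integer $n\geq2$. A \emph{train with velocity $V$} is a state in which all agents have velocity $V$ and form $n$ groups, called wagons, with the following properties. Each wagon has at least $n$ agents, and the positions $X_1,\ldots,X_n$ of the wagons satisfy
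$$X_j-X_{j+1}=g_j:=\ell\Big(4-\frac{2j+1}{2n}\Big)\in(3\ell,4\ell),\qquad 1\leq j<n .$$

\begin{lemma}\label{l-train}
Let $k+2\leq N$, and let $\Reach_k$ contain a train with velocity $V$. If $\bar v_{k+1}=V-2n\alpha$ and $\bar v_{k+2}=V-(n+1)\alpha$, then $\Reach_{k+2}$ contains a train with velocity $V-(n+1)\alpha$.
\end{lemma}
\begin{proof}
We compute in the frame with velocity $V$. Let $V_j$ be the velocity of wagon $j$, and let $d_j:=X_j-X_{j+1}$. We describe three motions that satisfy \eqref{e-admissible}; Lemma \ref{l-reach} then gives the result. Time restarts from $0$ in each step. A group keeps its velocity unless we state that it follows another one.

\emph{Step 1: the rear is slowed down.} After a translation, $X_j(0)=-4\ell j+\ell j^2/(2n)$. Add agent $k+1$ at position $\ell$. We use the variable $s:=n\kappa t\in[0,2n]$, so that a velocity $\alpha$ produces a displacement $\ell/n$ per unit of $s$. Agent $k+1$ is at $z(s)=\ell-2\ell s$. We prescribe
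$$V_j(s):=-\alpha\min\{j,\,(s-j)_+\}.$$
Wagon $j$ thus needs the acceleration $dV_j/dt=-n\kappa\alpha$ for $j<s<2j$, and zero at other times.

Since $|V_j-V_{j+1}|\leq\alpha$, each $d_j$ changes by at most $2\ell$ and stays in $(\ell,6\ell)$. For $j<s<2j-2$ we have $V_{j-1}-V_j=-\alpha$. On this interval, wagon $j$ obtains its acceleration by following wagon $j-1$ at rate $n\kappa$.

For $\max\{j,2j-2\}<s<2j$, it follows agent $k+1$ at rate
$$\rho=\frac{n\kappa\alpha}{V_j+2n\alpha}\leq\kappa ,$$
where we used $V_j+2n\alpha\in[n\alpha,2n\alpha]$. To check the distance, note that $X_j=-4\ell j$ at $s=2j$, so that $z-X_j=\ell$ at that moment. The difference $z-X_j$ decreases, by at most $2\ell$ per unit of $s$. It therefore lies in $[\ell,5\ell]$ for $s\in[2j-2,2j]$.

At $s=2n$, we have $V_j=-j\alpha$ for all $j$, and agent $k+1$ is at $X_n+\ell$.

\emph{Step 2: the front adopts the velocity of the rear.} Agent $k+1$ follows wagon $n$ at rate $n\kappa$. Its initial relative velocity is $-n\kappa\ell$, so its distance from that wagon is $\ell e^{-n\kappa t}$. Each wagon $j<n$ follows wagon $j+1$ at the constant rate
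$$\rho_j:=\frac{(n-j)\alpha}{7\ell-d_j(0)}\in(0,n\kappa].$$
This linear system is triangular. Each $V_j$ stays in $[-n\alpha,-j\alpha]$ and tends to $-n\alpha$. From $\dot V_j=-\rho_j\dot d_j$ we get
$$d_j(t)=d_j(0)+\frac{-j\alpha-V_j(t)}{\rho_j},$$
which stays in $[d_j(0),7\ell]$ and tends to $7\ell$. In the limit, all velocities equal $-n\alpha$, all gaps equal $7\ell$, and agent $k+1$ is a member of wagon $n$.

\emph{Step 3: the gaps are restored.} Add agent $k+2$ at $X_1+\ell$. Wagon $1$ follows it at rate $\kappa$, so their distance is $\ell e^{-\kappa t}$. For $j<n$, wagon $j+1$ follows wagon $j$ at rate $\rho_j':=\alpha/(7\ell-g_j)\in(0,\kappa]$. All velocities stay in $[-(n+1)\alpha,-n\alpha]$ and tend to $-(n+1)\alpha$. From $\dot V_{j+1}=\rho'_j\dot d_j$ we get
$$d_j(t)=7\ell+\frac{V_{j+1}(t)+n\alpha}{\rho_j'},$$
which stays in $[g_j,7\ell]$ and tends to $g_j$. The limit is the required train, with agent $k+2$ in wagon $1$.
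\end{proof}

\section{Proof of main results}\label{s-proofs}

We prove Theorem \ref{t-upper} on the line, in a form that also covers projections of solutions in $\R^d$. We then turn to Theorem \ref{t-lower}.

\subsection{Proof of Theorem \ref{t-upper} in $\R$}

Consider real, locally Lipschitz functions $x_i,v_i$ that satisfy, for a.e. $t\geq0$,
\begin{equation}\label{e-scalar}
\dot x_i=v_i,\qquad\dot v_i=\sum_{j=1}^Na_{ij}(t)(v_j-v_i),\qquad0\leq a_{ij}\leq\psi_{ij}.
\end{equation}
Note that $\dot\Psi_{ij}=\psi_{ij}(v_i-v_j)$.

\begin{proposition}\label{p-directed}
If \eqref{e-scalar} holds, then $v_i(t)\geq v_i(0)-48\,I\sqrt N$ for all $i$ and $t\geq0$.
\end{proposition}
\begin{proof}
Fix $i$ and put $\nu:=\sqrt N$. For each set of agents $S$ containing $i$, define
$$w^S_j:=v_j+\sum_{l\notin S}\Psi_{jl}\quad(1\leq j\leq N),\qquad W_S:=\min_{k\in S}w_k^S,$$
$$Q_S:=\sum_{k\in S,\ l\notin S}\Psi_{kl},\qquad F_S:=W_S+\frac2\nu\,Q_S+12\,b\nu|S| .$$
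The term $Q_S$ measures how far the agents of $S$ have overtaken the others. Its role is similar to that of Glimm's interaction potential \cite{Glimm}. Let $F:=\max_{S\ni i}F_S$.

We have $F\geq F_{\{i\}}\geq v_i$. On the other hand, $W_S\leq v_i+b(N-|S|)$ and $\frac2\nu Q_S\leq2b\nu(N-|S|)$. Hence
$$v_i\leq F\leq v_i+12\,b\nu N=v_i+48\,I\sqrt N .$$
It is then enough to prove that $F$ is non-decreasing. By Lemma \ref{l-max}, we only need $\dot F_S\geq0$ at a.e. time at which $S$ is a maximizer. Fix such a time and such an $S$, and write $w_j=w_j^S$.

\emph{Step 1: a maximizer is separated from its complement.} Let $G$ be a nonempty set disjoint from $S$. Replacing $S$ by $S\cup G$ lowers each $w_j$ by at most $b|G|$, and lowers $Q_S$ by at most $bN|G|$. Therefore
$$0\geq F_{S\cup G}-F_S\geq\min\Big\{0,\ \min_{l\in G}w_l-W_S\Big\}+9\,b\nu|G| ,$$
which forces $\min_{l\in G}w_l\leq W_S-9b\nu|G|$. Give the agents outside $S$ the ranks $r_l=1,2,\ldots$ in order of decreasing $w_l$, breaking ties arbitrarily. Taking for $G$ the agents of rank at most $r_l$, we find $w_l\leq W_S-9b\nu r_l$. Thus
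$$v_k-v_l\geq9\,b\nu\,r_l-\sum_{h\notin S}|\Psi_{kh}-\Psi_{lh}|\qquad(k\in S,\ l\notin S).$$
Split the complement of $S$ into $L_1:=\{l:r_l\leq\nu\}$ and $L_2:=\{l:r_l>\nu\}$. Each term of the last sum is at most $b$, and $|L_1|\leq\nu$. For $k\in S$, this gives
\begin{align}
v_k-v_l&\geq8\,b\nu-\sum_{h\in L_2}|\Psi_{kh}-\Psi_{lh}|&&(l\in L_1),\label{e-L1}\\
v_k-v_l&\geq8\,b\nu^2&&(l\in L_2).\label{e-L2}
\end{align}

\emph{Step 2: the growth of $Q_S$.} For $m=1,2$, let $P_m:=\sum_{k\in S,\,l\in L_m}\psi_{kl}$. Multiply \eqref{e-L1} and \eqref{e-L2} by $\psi_{kl}$, and sum over $k$ and $l$. By \eqref{e-three}, we have $\psi_{kl}|\Psi_{kh}-\Psi_{lh}|\leq4b\psi_{kh}$. Hence
\begin{equation}\label{e-Qdot}
\dot Q_S\geq8b\nu P_1-4b\nu P_2+8b\nu^2P_2\geq8b\nu P_1+4b\nu^2P_2 .
\end{equation}

\emph{Step 3: the decay of $W_S$.} Let $k\in S$ realize $W_S$. By Lemma \ref{l-max},
$$\dot W_S=\sum_{j\in S}a_{kj}(v_j-v_k)+\sum_{l\notin S}(\psi_{kl}-a_{kl})(v_k-v_l).$$
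For $j\in S$, the inequality $w_j\geq w_k$ and \eqref{e-three} give
$$a_{kj}(v_j-v_k)\geq-\psi_{kj}\sum_{l\notin S}|\Psi_{jl}-\Psi_{kl}|\geq-4b\sum_{l\notin S}\psi_{jl}.$$
The first sum is thus at least $-4b(P_1+P_2)$.

In the second sum, $0\leq\psi_{kl}-a_{kl}\leq\psi_{kl}$. The terms with $l\in L_2$ are nonnegative by \eqref{e-L2}. By \eqref{e-L1} and \eqref{e-three}, each term with $l\in L_1$ is at least $-4b\sum_{h\in L_2}\psi_{kh}\geq-4bP_2$. Altogether,
$$\dot W_S\geq-4bP_1-4b(1+\nu)P_2\geq-4bP_1-8b\nu P_2 .$$
Adding $2/\nu$ times \eqref{e-Qdot}, we obtain $\dot F_S\geq12\,bP_1\geq0$.
\end{proof}

For symmetric coefficients, interactions inside $S$ preserve the sum of its velocities. We can then replace the minimum by a sum, and this removes the factor $\sqrt N$. Sums over extremal sets of agents are a known source of monotone quantities for first-order systems, see \cite{HT}.

\begin{proposition}\label{p-symmetric}
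If \eqref{e-scalar} holds with $a_{ij}=a_{ji}$, then for all $c\in\R$ and $t\geq0$
\begin{equation}\label{e-convex}
\sum_{i=1}^N\big(v_i(0)-c\big)_+\leq\sum_{i=1}^N\big(v_i(t)+88\,I-c\big)_+ .
\end{equation}
In particular, $\max_iv_i(t)\geq\max_iv_i(0)-88\,I$.
\end{proposition}
\begin{proof}
Put $A:=20b$. For every set of agents $S$, possibly empty, define
$$w_i:=v_i+2\sum_{h=1}^N\Psi_{ih},\qquad E_S:=\sum_{i\in S}(w_i-c)+A|S|^2,$$
and let $E:=\max_SE_S$. Since $0\leq w_i-v_i\leq2bN$ and $22bN=88I$,
$$\sum_i(v_i-c)_+\leq E\leq\sum_i(v_i+88I-c)_+ .$$
As before, \eqref{e-convex} follows once we prove $\dot E_S\geq0$ at a.e. time at which $S$ is a maximizer.

Give the agents of $S$ the ranks $r_i=1,2,\ldots$ in order of increasing $w_i$. Give the other agents the ranks $r_l=1,2,\ldots$ in order of decreasing $w_l$. Removing from $S$ its agents of rank at most $r_i$ does not increase $E_S$. Neither does adding the outside agents of rank at most $r_l$. These two facts yield
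$$w_i\geq c-2A|S|+Ar_i,\qquad w_l\leq c-2A|S|-Ar_l\qquad(i\in S,\ l\notin S).$$
Consequently,
$$v_i-v_l\geq A(r_i+r_l)-2\sum_{h=1}^N|\Psi_{ih}-\Psi_{lh}| .$$

We have $\dot w_i=\sum_j(2\psi_{ij}-a_{ij})(v_i-v_j)$. The coefficients are symmetric and lie in $[\psi_{ij},2\psi_{ij}]$, so the terms internal to $S$ cancel in $\dot E_S$. From now on, $i$ runs over $S$ and $l$ over its complement. We get
\begin{align}
\dot E_S&=\sum_{i,l}(2\psi_{il}-a_{il})(v_i-v_l)\nonumber\\
&\geq A\sum_{i,l}\psi_{il}(r_i+r_l)-4\sum_{i,l}\sum_{h=1}^N\psi_{il}|\Psi_{ih}-\Psi_{lh}| .\label{e-Edot}
\end{align}

We estimate the triple sum by \eqref{e-three}, starting with the terms where $h\in S$.
\begin{itemize}
\item If $r_h\leq r_i$, we bound the term by $b\psi_{il}$. For fixed $i,l$, there are $r_i$ such indices $h$.
\item If $r_h>r_i$, we bound it by $4b\psi_{hl}$. For fixed $h,l$, there are fewer than $r_h$ such indices $i$.
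\end{itemize}
These terms add up to at most $5b\sum_{i,l}\psi_{il}r_i$. For $h\notin S$, we use the bound $b\psi_{il}$ if $r_h\leq r_l$, and the bound $4b\psi_{ih}$ otherwise. The same count gives at most $5b\sum_{i,l}\psi_{il}r_l$.

Since $A=20b$, the right-hand side of \eqref{e-Edot} is nonnegative. This proves \eqref{e-convex}. The last claim follows by choosing $c=\max_iv_i(t)+88I$.
\end{proof}

\subsection{Proof of Theorem \ref{t-upper} in $\R^d$}

Let $d\geq1$, let $(x,v)$ solve \eqref{e-CS}, and let $e$ be a unit vector. Define $a_{ij}:=M_{ij}\,\phi(|x_i-x_j|)/N$. By (H1) and Lemma \ref{l-three},
$$0\leq a_{ij}\leq\frac1N\,\phi\big(|(x_i-x_j)\cdot e|\big)\leq\psi\big(x_i\cdot e-x_j\cdot e\big).$$
The projections $(x_i\cdot e,\,v_i\cdot e)$ therefore satisfy \eqref{e-scalar}. The coefficients $a_{ij}$ are symmetric whenever the weights are.

For (i), choose $e$ with $(v_i(0)-v_i(t))\cdot e=|v_i(0)-v_i(t)|$, and apply Proposition \ref{p-directed}. The triangle inequality then gives $\D_V(t)\geq\D_V(0)-96I\sqrt N$.

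For (ii), choose $p,q$ and $e$ with $(v_p(0)-v_q(0))\cdot e=\D_V(0)$. Proposition \ref{p-symmetric}, applied with $e$ and with $-e$, gives
$$\max_iv_i(t)\cdot e\geq v_p(0)\cdot e-88I,\qquad\min_iv_i(t)\cdot e\leq v_q(0)\cdot e+88I .$$
Subtracting, we find $\D_V(t)\geq\D_V(0)-176I$.

Flocking implies $\D_V(t)\to0$, so both necessary conditions follow.\hfill$\square$

\subsection{Proof of Theorem \ref{t-lower}}

We build one solution on the line, with the notation of Section \ref{s-train}, and then perturb it.

\emph{Step 1: the initial velocities.} Set
$$n:=\big\lfloor\sqrt{N/3}\big\rfloor,\qquad K:=\Big\lfloor\frac{N-3-n^2}2\Big\rfloor,\qquad k_0:=N-3-2K .$$
Since $N\geq24$, we have $n\geq2$, $K\geq N/3-2\geq N/4$ and $k_0\geq n^2$. Put $\bar v_i:=0$ for $i\leq k_0$. For $0\leq m<K$, put
$$\bar v_{k_0+2m+1}:=-m(n+1)\alpha-2n\alpha,\qquad\bar v_{k_0+2m+2}:=-(m+1)(n+1)\alpha .$$
Finally, let $V:=-K(n+1)\alpha$, and give the last three agents the velocity $V-I/N$. By \eqref{e-units},
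\begin{equation}\label{e-large}
\D_V(0)\geq K(n+1)\alpha\geq\frac N4\sqrt{\frac N3}\,\frac J{7N}>\frac{J\sqrt N}{50}.
\end{equation}

Initial positions are free, so $\Reach_{k_0}$ contains a train with velocity $0$. After $K$ applications of Lemma \ref{l-train}, the set $\Reach_{N-3}$ contains a train with velocity $V$. By definition of this set, there are a solution of the $(N-3)$-subsystem, with the chosen initial velocities, and a time $t_1$ such that $|v_i(t_1)-V|<I/N$. Equivalently,
\begin{equation}\label{e-t1}
0<v_i(t_1)-\bar v_N<\frac{2I}N\qquad(i\leq N-3).
\end{equation}

\emph{Step 2: the permanent links.} Start the last three agents at a common position $L$. Let every agent hear them at all times, with weight $1$. For the moment they hear only each other, so their velocity stays equal to $\bar v_N$. Their effect on the other agents tends to zero as $L\to+\infty$, uniformly on $[0,t_1]$. Fix $L$ so large that \eqref{e-t1} still holds and $x_i(t_1)<x_N(t_1)$ for all $i\leq N-3$.

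After time $t_1$, switch off all other links. For $i\leq N-3$, the function $y:=x_i-x_N$ solves $\ddot y=-\frac3N\phi(|y|)\dot y$. Hence $\dot y$ stays positive, and
$$\frac3N\int_{y(t_1)}^{y(t)}\phi(|r|)\,dr=\dot y(t_1)-\dot y(t)<\frac{2I}N .$$
Since $y(t_1)<0$, the left-hand side would eventually exceed $3I/N$ if $y$ were unbounded. So $y$ is bounded, and $\dot y$ decays exponentially. Thus $\D_X$ is bounded and $\D_V\to0$. There is then $t_*>t_1$ with
\begin{equation}\label{e-final}
\D_V(t_*)<\int_{\D_X(t_*)}^{+\infty}\phi(r)\,dr .
\end{equation}
We set all weights equal to $1$ for $t\geq t_*$.

\emph{Step 3: on/off weights and an open set of data.} We use the classical chattering argument. Take a partition of $[0,t_*]$. Replace each $M_{ij}$ by a $\{0,1\}$-valued function $M'_{ij}$ with the same integral on each interval of the partition. Weights identically equal to $1$ are left unchanged.

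As the mesh tends to zero, $\int_0^t(M'_{ij}-M_{ij})f\to0$ uniformly on $[0,t_*]$, for each continuous $f$. Take $f=\phi(|x_i-x_j|)(v_j-v_i)$, evaluated along the solution of Step 2. Gr\"onwall's inequality then shows that the new solutions converge to that one on $[0,t_*]$. We fix a partition for which \eqref{e-final} still holds.

Finally, embed the line in $\R^d$. With the weights now fixed, the strict inequalities $\D_V(0)>J\sqrt N/50$ and \eqref{e-final} hold on an open neighbourhood of our datum in $\R^{2dN}$. By Lemma \ref{l-HL}, all the corresponding solutions flock.\hfill$\square$

\medskip
\noindent{\it Proof of Corollary \ref{c-main}.}~~The upper bounds come from Theorem \ref{t-upper}, and the lower bound on $C_{\rm ISC}$ from Theorem \ref{t-lower}. Lemma \ref{l-HL}, with $t_*=0$ and $\D_X(0)=0$, gives $C_{\rm none}\geq I$. The other inequalities express inclusions between classes of weights.\hfill$\square$

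\section{Conclusions and future directions}\label{s-conclusions}

For system \eqref{e-CS} under (H1)-(H2)-(H3), one-way failures can enlarge the range of initial velocities from which flocking is possible by a factor of order $\sqrt N$, and by no more. The full effect is compatible with ISC for any parameters, while symmetric failures gain at most a universal factor.

Three questions remain open. The first is the order of growth under PE with $\mu<T$ fixed independently of $N$. There, our results only place the supremum of $\D_V(0)$ between $I$ and $96I\sqrt N$. The second is whether $C_{\rm all}/\sqrt N$ converges, and how its limit depends on $\phi$: our upper bound involves $I$, and our lower bound involves $J$. The third is the same problem for the normalized scaling of \cite{MT}, which is also considered in \cite{ABR} and is not treated here.

\end{document}
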